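# How Far Random Feedback Aligns: A Sharp Threshold in Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment (FA) sends errors backward through a fixed random matrix $C$ in place of the forward weights $W$. For the problem of factorizing $Y_{n\times m}$ as $Z_{n\times r}W_{r\times m}$, Garg and Vempala explained the convergence of a variant, FA\*, by the growth of the alignment matrix $CW^T+WC^T$. We ask when this matrix ends up positive definite. For both FA and FA\*, started from a random orthonormal $Z$ with $r\ll n$ (by a polylogarithmic factor for FA), we determine its whole limiting spectrum to leading order. The bottom of the spectrum is twice the singular values of $YC^T$, shifted left by an explicit deficit of order $r/n$. For Gaussian feedback and a target with equal nonzero singular values, this gives a sharp threshold with an explicit constant $\beta$. When $r\gg\sqrt n$, alignment succeeds or fails according as $\operatorname{rank}(Y)-r$ is above or below $2\beta r^2/n$. When $r=\operatorname{rank}(Y)$ and $r^2/n\to\rho$, it succeeds with limiting probability $e^{-\beta\rho-\beta^2\rho^2/2}$. For FA\* and every nonzero target, exact factorization and full alignment are incompatible with high probability once $r\gg\sqrt n$.

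## 1 Introduction

A synapse early in a sensory pathway must respond to errors detected several stages later. Backpropagation delivers these errors through exact copies of the forward weights, which the brain has no evident way to maintain. Lillicrap et al. (2016) showed that fixed random backward weights can be used instead, and that the forward weights then move toward them.

Garg and Vempala (2021) made this effect precise for low-rank matrix factorization. They measured alignment direction by direction with a symmetric matrix, and proved that it only grows under a variant of the algorithm. In one simulation (their Figure 4b), its least eigenvalue levels off below zero. Their convergence proof is built to get around this possibility.

Is such a run typical? What decides whether every direction becomes aligned? And does full alignment occur at the widths where the algorithm fits the target exactly?

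**Problem formulation and contributions.** Fix a target $Y_{n\times m}$ and a feedback matrix $C_{r\times m}$, with $r\le n$. We study

$$
\frac{dZ}{dt}=(Y-ZW)C^T,\qquad \tau\frac{dW}{dt}=Z^T(Y-ZW), \tag{1}
$$

where $\tau\ge0$ is fixed. The case $\tau=1$ is FA. The case $\tau=0$, in which $W$ is always optimal for the current $Z$, is the FA\* of Garg and Vempala.

Throughout, $Z(0)$ is uniformly random with orthonormal columns and independent of $C$, as in the simulation above. We set $W(0)=\theta Z(0)^TY$ with $\theta\in\{0,1\}$, so $W$ starts either at zero or at its optimum. For FA\*, $\theta=1$.

The *alignment matrix* and the *residual* are

$$
A=CW^T+WC^T,\qquad R=(Y-ZW)C^T .
$$

They satisfy

$$
\frac{d}{dt}\|R\|_F^2=-\operatorname{Tr}(RAR^T)-2\tau\|W'C^T\|_F^2 .
$$

A positive definite $A$ therefore shrinks every residual. We call a run *fully aligned* if $A(t)$ converges to a positive definite matrix $A_\infty$. Our contributions are:

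1. We find every eigenvalue of $A_\infty$ to leading order, for FA as well as FA\* (Section 3).
2. We deduce a sharp threshold for full alignment under Gaussian feedback, and the exact limiting probability at the critical width $r\asymp\sqrt n$ (Section 4).
3. We give obstructions to full alignment for arbitrary targets with $\operatorname{rank}(Y)\le r$. One of them covers $r$ close to $n$, the regime of the simulation (Section 4).

All proofs are in the appendix.

**Notation.** We write $B=YC^T$, with singular values $\sigma_1\ge\dots\ge\sigma_r$. The $i$th largest eigenvalue of a symmetric matrix is $\lambda_i$. The operator and Euclidean norms are both $\|\cdot\|$, and a prime is a time derivative. "With high probability" means with probability tending to one.

## 2 Related Work

**Feedback alignment.** Lillicrap et al. (2016) found that $Z^TZ-A$ is conserved under FA. From zero initialization this makes $A$ positive semidefinite, but from a random one it leaves the sign open. Baldi et al. (2018) proved that the residual vanishes from any initialization. Garg and Vempala (2021) proved that $A$ is monotone under FA\* and that it need not be under FA. They also showed that, for Gaussian $C$, stationary points satisfy $ZW=Y$ when $r\ge\operatorname{rank}(Y)$.

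Girotti et al. (2021) analyze initializations and feedback matrices for which the dynamics split into scalar systems. We use a decoupled solution as a reference, and our threshold comes from the coupling that such solutions omit.

**Measures of alignment.** Refinetti et al. (2021) describe an alignment phase followed by a memorization phase. Song et al. (2021) show that very wide networks can converge while forward and backward weights stay nearly orthogonal. Robertson and Koyejo (2024) obtain alignment from a per-neuron conservation law under suitable initializations. Chu and Bacho (2023) argue that gradient alignment is a stability criterion, and Boeshertz et al. (2026) relate poor alignment empirically to low-rank updates. These works mainly measure alignment by an angle. To our knowledge, the limiting spectrum of $A$ from a random initialization has not been determined before.

**Random matrices.** We use two known facts about the least singular value of a Gaussian matrix. One is the limit law of Edelman (1988) in the square case. The other is its first-order location in the almost square case, where Li, Valkó and Xu (2026) prove a much finer limit theorem.

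## 3 The limiting alignment

For $\sigma\ge0$, let $\mu=\mu(\sigma)$ be the nonnegative root of $\mu^2(1+2\tau\mu)=\sigma^2$. Put

$$
w(\sigma)=\mu(1+2\tau\mu)\left(\frac{1+\theta\tau\mu}{1+\tau\mu}\right)^2,
\qquad
\Delta=\frac1{4n}\sum_{j=1}^r w(\sigma_j).
$$

We call $\Delta$ the *deficit*. For FA\*, $\mu(\sigma)=w(\sigma)=\sigma$, so $\Delta$ is the nuclear norm of $YC^T$ divided by $4n$.

**Theorem 1.** *Fix $\tau$ and $\theta$, and consider a sequence of deterministic pairs $(Y,C)$ with $r\to\infty$. Suppose*

*(i) $0<\sigma_r\le\sigma_1\le b$ for a constant $b$;*

*(ii) for every sequence $\delta\to0$, only $o(r)$ of the $\sigma_i$ are at most $\delta$;*

*(iii) $r=o(n)$, and if $\tau>0$, also $r\log^8(2\sigma_1/\sigma_r)=o(n)$.*

*Then for every $\epsilon>0$, with high probability, $W(t)C^T$ converges and*

$$
\left|\tfrac12\lambda_i(A_\infty)-\big(\mu(\sigma_i)-\Delta\big)\right|\le\epsilon\big(\mu(\sigma_i)+\Delta\big)\qquad\text{for all }i\le r .
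$$

*Moreover, with high probability all eigenvalues of $\lim_t W(t)C^T$ have positive real part, and $R(t)\to0$ exponentially.*

Here $\Delta\asymp r/n\to0$, and $\mu(\sigma)\sim\sigma$ near zero. So, up to a factor $1+o(1)$, a run is fully aligned exactly when

$$
\sigma_r(YC^T)>\Delta . \tag{2}
$$

An informal calculation shows where the deficit comes from.

**Example 1.** Take FA\* with $r=2$, and let $B$ have columns $u_1$ and $\sigma u_2$, with $u_1,u_2$ orthonormal and $\sigma$ small. Training adds approximately $\operatorname{diag}(1,\sigma)$ to $WC^T$. The second column of $Z(0)$ has an accidental overlap $\xi$ with $u_1$, of order $n^{-1/2}$, and this overlap survives in $WC^T$. Thus

$$
\tfrac12A_\infty\approx\begin{pmatrix}1&\xi/2\\ \xi/2&\sigma\end{pmatrix},
$$

whose smaller eigenvalue is about $\sigma-\xi^2/4$. For large $r$, each strong direction $j$ takes about $\sigma_j/(4n)$ on average from each weak direction. These losses add up to $\Delta$.

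**Implications for convergence.** The last sentence of Theorem 1 holds on both sides of (2). Thus $WC^T$ can have its spectrum in the right half-plane, which is enough for convergence, while its symmetric part is indefinite. The overlap $\langle W,C\rangle=\frac12\operatorname{Tr}A$ does not detect the transition either, since its limit is $(1+o(1))\sum_i\mu(\sigma_i)$ on both sides.

## 4 Understanding the threshold

**Gaussian feedback.** Define

$$
\beta=\frac1{4\pi}\int_0^2w(\sigma)\sqrt{4-\sigma^2}\,d\sigma .
$$

For FA\*, $\beta=2/(3\pi)\approx0.21$. For FA, numerical integration gives $\beta\approx0.11$ when $W$ starts at zero and $\beta\approx0.33$ when it starts at its optimum.

**Theorem 2.** *Suppose*

*(i) $C$ has i.i.d. $\mathcal N(0,1)$ entries;*

*(ii) $Y$ has rank $k\ge r$, and its nonzero singular values all equal $1/\sqrt k$;*

*(iii) $r\to\infty$ and $r=o(n)$, and if $\tau>0$, also $r\log^8r=o(n)$.*

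*Let $p$ be the probability of full alignment.*

*(a) If $r^2/n\to0$, then $p\to1$.*

*(b) If $k=r$ and $r^2/n\to\rho<\infty$, then $p\to\exp(-\beta\rho-\beta^2\rho^2/2)$.*

*(c) If $r^2/n\to\infty$ and $(k-r)n/r^2\to\kappa\in[0,\infty]$, then*

$$
\frac nr\,\lambda_r(A_\infty)\to\kappa-2\beta\quad\text{in probability}.
$$

*In particular, $p\to1$ if $\kappa>2\beta$, and $p\to0$ if $\kappa<2\beta$.*

To read the theorem, note that $B$ has the singular values of a $k\times r$ Gaussian matrix divided by $\sqrt k$. When $k=r$, the least of them has order $1/r$, which meets the deficit $\beta r/n$ at $r\asymp\sqrt n$. When $1\ll k-r\ll r$, it is about $(k-r)/(2r)$, which meets the deficit at $k-r=2\beta r^2/n$.

The parameter $\tau$ also accounts for the scale of initialization. FA with $Z(0)^TZ(0)=s^2I$ becomes (1) with $\tau=s^{-3}$ in the variables $Z/s$, $sW$ and $t/s$. For $\theta=0$ we have $w\le2/\tau$, so $\beta\le s^3/2$. A small fixed scale therefore moves the threshold without removing it.

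**Exact factorization.** An exact fit requires $r\ge\operatorname{rank}(Y)$. In the setting of Theorem 2(c), full alignment requires the opposite inequality with room to spare. The next result needs no assumption on the singular values of $Y$ and allows every $r\le n$.

**Theorem 3.** *Suppose $Y\ne0$ and $C$ has i.i.d. $\mathcal N(0,1)$ entries.*

*(a) Let $r>\operatorname{rank}(Y)$ and $\tau\ge0$. Almost surely, $A$ has a negative eigenvalue at every stationary point in the closure of the trajectory.*

*(b) Let $r=\operatorname{rank}(Y)$, $\tau=0$ and $r^2/n\to\infty$. With high probability, $\sup_t\lambda_r(A(t))<0$.*

The simulation of Garg and Vempala runs FA\* with $r=\operatorname{rank}(Y)=n-1$. By part (b), its outcome is the typical one in high dimension. By Theorem 2(b), the condition $r^2/n\to\infty$ cannot be weakened.

## 5 Linear neural networks

Consider a two-layer linear network with inputs $X$ satisfying $X^TX=I$ and outputs $XY$. Its feedback alignment updates are exactly (1), as Garg and Vempala observe. Our theorems therefore apply with $n$ inputs and $r$ hidden units.

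One consequence is that irrelevant inputs help alignment. Appending zero rows to $Y$ leaves every $\sigma_i$ unchanged and increases $n$, so it lowers the deficit.

## 6 Conclusion

Full alignment is decided by a comparison between the weakest singular value of $YC^T$ and a deficit left by the initialization. For flat targets, FA and FA\* both fit exactly and align fully when $r=\operatorname{rank}(Y)\ll\sqrt n$. Well above that scale, in the range we cover, the fit persists and full alignment is lost.

We have not located the threshold when $r$ is proportional to $n$, and we do not know whether the logarithmic factor for FA is needed. It would also be interesting to look for a similar deficit in deep or nonlinear networks.

## Appendix A: Proof of Theorem 1

**Notation.** For orthogonal $O$, the substitution $(Z,W,C)\mapsto(ZO,O^TW,O^TC)$ preserves (1), the law of the initialization, and the spectra of $A$ and $WC^T$. We may therefore assume $B=U\Sigma$, where $U^TU=I$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Define

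$$
M=WC^T,\quad F=M\Sigma^{-1},\quad V=F',\quad N=Z^TZ,
$$
$$
E=Z^TU,\quad D=U-ZF,\quad \Gamma=D^TD .
$$

Put $H=E(0)$ and $h=\|H\|$, so $0<h\le1$ almost surely. We also write $\mu$ and $w$ for the diagonal matrices $\mu(\Sigma)$ and $w(\Sigma)$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. In Lemmas 3–5, the constants $c>0$ and those implicit in $\lesssim$ and $O(\cdot)$ depend only on $\tau$ and $b$.

### A.1 Proof overview

The initialization perturbs the dynamics by $h\asymp\sqrt{r/n}$, while the deficit has order $h^2$. An ordinary perturbation bound on $A_\infty$ is therefore too coarse. We prove instead that

$$
M_\infty=\mu^{1/2}\big(I+O(\eta)\big)\mu^{1/2}+H\big(w^{1/2}+O(\eta)\big)\mu^{1/2} \tag{3}
$$

with $\eta\to0$. The factors $\mu^{1/2}$ make the errors small in the weak directions.

For FA\*, (3) follows from monotonicity and a similarity argument (Lemma 2). For FA, we compare with a decoupled solution (Lemma 3) over infinite time (Lemma 4), and recover the factors $\mu^{1/2}$ from an exact identity (Lemma 5). Completing a square in (3) then produces $\Delta$.

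### A.2 Proof

**Fact 1.** *We have $Z'=D\Sigma$ and $\tau V=Z^TD=E-NF$. Also,*

$$
N=I+\tau\big(A-A(0)\big)=I+\tau(F-\theta H)\Sigma+\tau\Sigma(F-\theta H)^T, \tag{4}
$$
$$
\tau V'=\Sigma\Gamma-NV-\tau V\Sigma F,\qquad \Gamma'=-\Gamma\Sigma F-F^T\Sigma\Gamma-2\tau V^TV, \tag{5}
$$
$$
E'=\Sigma(\Gamma+\tau V^TF). \tag{6}
$$

*Initially, $F=\theta H$, $\tau V=(1-\theta)H$ and $\Gamma=I-\theta H^TH$.*

*Proof.* The first two identities restate (1). They give $N'=\tau A'$, the conservation law of Lillicrap et al., and hence (4). For (5), differentiate $Z^TD$ and $D^TD$ using $D'=-D\Sigma F-ZV$. For (6), write $E'=\Sigma D^TU$ and substitute $U=D+ZF$. ∎

**Lemma 2.** *Let $\tau=0$, let $\Sigma$ be invertible, and put $X(t)=M(t)-H\Sigma$. Then $X(t)$ is symmetric, $X(t)\preceq(1+h)\Sigma$, and $X(t)$ converges to a limit $X_\infty\succeq(1-h)\Sigma$. In particular, (3) holds with $\eta=h$. If $h<1$, the eigenvalues of $M_\infty$ have positive real part.*

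*Proof.* Here $N=I$ and $F=E$, so $\|F\|\le1$ and $\Gamma=I-F^TF$. By (6), $X'=\Sigma\Gamma\Sigma$, which is the monotonicity identity of Garg and Vempala. Thus $X$ is symmetric and increases from zero.

The positive semidefinite matrix $\Sigma^{-1/2}X\Sigma^{-1/2}$ is similar to $X\Sigma^{-1}=F-H$. Its eigenvalues are therefore at most $1+h$. This proves the upper bound and convergence.

Now $\Gamma$ converges and is integrable, so it tends to zero and $F_\infty$ is orthogonal. Each eigenvalue $\lambda\ge0$ of $F_\infty-H$ has a real unit eigenvector $x$, and $\lambda=\|F_\infty x-Hx\|\ge1-h$. This proves the lower bound.

Finally, $M_\infty^TM_\infty=\Sigma^2$ and $M_\infty-X_\infty=H\Sigma$ give

$$
M_\infty^TX_\infty+X_\infty M_\infty=X_\infty^2+\Sigma(I-H^TH)\Sigma .
$$

If $h<1$, the right side and $X_\infty$ are positive definite. Evaluating both sides on an eigenvector of $M_\infty$ proves the last claim. ∎

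In the next three lemmas, $\tau>0$. First consider (1) with $r=1$ and $B=\sigma u$, where $0<\sigma\le b$ and $z(0),u$ are orthonormal. Write $f,v,\gamma,e$ for the scalar versions of $F,V,\Gamma,E$.

**Lemma 3.** *The scalar solution is global. For $0\le s\le t$,*

$$
0\le f(t)\le2,\qquad \int_s^t\sigma f\ge c\sigma(t-s)-O(1),\qquad |v(t)|+\sigma\gamma(t)\lesssim\sigma e^{-c\sigma t}.
$$

*Also $f_\infty=\mu(\sigma)/\sigma\in[c,1]$ and $e_\infty=(1+2\tau\mu(\sigma))f_\infty$.*

*Proof.* Fact 1 gives $\|z\|^2=1+2\tau\sigma f$ and

$$
\tau v'=\sigma\gamma-(1+3\tau\sigma f)v,\qquad \gamma'=-2\sigma f\gamma-2\tau v^2 ,
$$

with $(f,v,\gamma)=(0,0,1)$ initially. Since $\gamma\ge0$, we get $v\ge0$. Hence $f\ge0$ and $\gamma$ is nonincreasing.

It follows that $f\le\|zf\|\le1+\sqrt\gamma\le2$ and $\|z\|\le K:=\sqrt{1+4\tau b}$. So the solution is global, and $\tau v\le\|z\|\sqrt\gamma\le K$. Integrating the equation for $v$ gives

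$$
\sigma t\gamma(t)\le\sigma\int_0^t\gamma=\tau v+f+\tfrac32\tau\sigma f^2\lesssim1 .
$$

Thus $\gamma\le1/4$ after a time $O(1/\sigma)$. From then on $f\ge1/(2K)$, because $1\le\sqrt\gamma+Kf$. This proves the bound on $\int\sigma f$.

The equation for $\gamma$ now gives $\gamma\lesssim e^{-c\sigma t}$. Decrease $c$ so that $cb\le1/(2\tau)$. Then $\tau v'\le\sigma\gamma-v$ gives the bound on $v$.

Finally, $zf\to u$, so $(1+2\tau\sigma f_\infty)f_\infty^2=1$, which identifies $f_\infty$. The value of $e_\infty$ follows from $e=\tau v+\|z\|^2f$. ∎

Let $\bar F,\bar V,\bar\Gamma,\bar E,\bar N$ be the diagonal matrices formed from the scalar solutions for $\sigma_1,\dots,\sigma_r$. They satisfy (4)–(6) with $H=0$. Write $\bar M=\Sigma\bar F$, and denote differences by $\delta F=F-\bar F$, and so on. Put

$$
L=1+\lfloor\log_2(\sigma_1/\sigma_r)\rfloor,\qquad \eta=L^2h .
$$

**Lemma 4.** *If $L^4h\le c$, the solution of (1) is global and*

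$$
\sup_t\|\delta F\|+\int_0^\infty\big(\|\delta V\|+\|\Sigma\,\delta\Gamma\|\big)\,dt\lesssim\eta .
$$

*Proof.* Subtracting the two copies of (5) gives

$$
\tau\,\delta V'=-\bar N\delta V-\tau\,\delta V\bar M+\Sigma\,\delta\Gamma-\delta N\,\bar V-\tau\bar V\Sigma\,\delta F+\mathcal E_1,
$$
$$
\delta\Gamma'=-\bar M\delta\Gamma-\delta\Gamma\bar M-\bar\Gamma\Sigma\,\delta F-\delta F^T\Sigma\bar\Gamma-2\tau(\bar V\delta V+\delta V^T\bar V)+\mathcal E_2,
$$

where

$$
\mathcal E_1=-\delta N\,\delta V-\tau\,\delta V\Sigma\,\delta F,\qquad
\mathcal E_2=-\delta\Gamma\,\Sigma\,\delta F-\delta F^T\Sigma\,\delta\Gamma-2\tau\,\delta V^T\delta V .
$$

For $T$ in the interval of existence, set

$$
\mathcal S(T)=h+\sup_{t\le T}\|\delta V\|+\int_0^T\big(\|\delta V\|+\|\Sigma\,\delta\Gamma\|\big).
$$

We have $\delta F=\theta H+\int\delta V$ and $\delta N=\tau\int(\delta V\Sigma+\Sigma\,\delta V^T)$, so both are $O(\mathcal S(T))$ on $[0,T]$. Since $\delta\Gamma$ is symmetric, $\|\delta\Gamma\,\Sigma\|=\|\Sigma\,\delta\Gamma\|$. Therefore

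$$
\int_0^T\big(\|\mathcal E_1\|+\|\mathcal E_2\|\big)\lesssim\mathcal S(T)^2 .
$$

Split the indices into $L$ blocks $\{i:s_p<\sigma_i\le2s_p\}$, where $s_p=2^{-p}\sigma_1$ and $1\le p\le L$. Fix two blocks $p\le q$ and define

$$
|X|=\max\big(\|X_{pq}\|,\|X_{qp}\|\big),\qquad \omega(t)=s_pe^{-cs_pt}+s_qe^{-cs_qt}.
$$

Transposition and multiplication by diagonal matrices do not mix this pair of blocks with any other. By Lemma 3, the entries of $\bar V$ and $\Sigma\bar\Gamma$ in blocks $p,q$ are $O(\omega)$. Also $\int_0^\infty\omega\lesssim1$.

Let $\Phi=\exp(-\int_s^t\bar M)$. This is a diagonal contraction, and its entries in block $p$ are $O(e^{-cs_p(t-s)})$. The first two terms of the $\delta\Gamma$ equation have propagator $X\mapsto\Phi X\Phi$, which satisfies

$$
|\Phi X\Phi|\lesssim e^{-cs_p(t-s)}|X| .
$$

Apply variation of constants, integrate in time, and use $|\Sigma\,\delta\Gamma|\le2s_p|\delta\Gamma|$. For $t\le T$ this gives

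$$
\int_0^t|\Sigma\,\delta\Gamma|\lesssim h+\mathcal S(T)^2+\int_0^t\omega\,\big(|\delta F|+|\delta V|\big).
$$

Since $\bar N\succeq I$ and $\bar M\succeq0$, the corresponding propagator for $\delta V$ has norm at most $e^{-(t-s)/\tau}$. In the same way,

$$
|\delta V(t)|+\int_0^t|\delta V|\lesssim h+\mathcal S(T)^2+\int_0^t|\Sigma\,\delta\Gamma|+\int_0^t\omega\,\big(|\delta F|+|\delta N|\big).
$$

Put $\phi(t)=h+|\delta V(t)|+\int_0^t(|\delta V|+|\Sigma\,\delta\Gamma|)$. Then $|\delta F|+|\delta N|\lesssim\phi$, and the two estimates combine to

$$
\phi(t)\lesssim h+\mathcal S(T)^2+\int_0^t\omega\phi .
$$

Grönwall's inequality yields $\phi\lesssim h+\mathcal S(T)^2$ on $[0,T]$. Summing over pairs of blocks, we find a constant $K_1$ with

$$
\mathcal S(T)\le K_1L^2\big(h+\mathcal S(T)^2\big),\qquad \mathcal S(0)\le K_1h .
$$

If $4K_1^2L^4h<1$, the continuous function $\mathcal S$ can never equal $2K_1L^2h$, so it stays below this value. Then $F$ is bounded, and so is $Z$ by (4). The equation for $W$ is linear with bounded coefficients, so the solution is global. ∎

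**Lemma 5.** *If $L^4h\le c$, then $M$ converges, (3) holds, and the eigenvalues of $M_\infty$ have positive real part.*

*Proof.* By Lemmas 3 and 4, $V$ and $\Gamma$ are integrable. So $F$ converges, and $E$ converges by (6). Then $\tau V=E-NF$ converges too, necessarily to zero. Write $f=\bar F_\infty=\mu\Sigma^{-1}$.

Integrating (6) for both solutions gives

$$
E_\infty-H-\bar E_\infty=\Sigma\Psi,\qquad \Psi=\int_0^\infty\big(\delta\Gamma+\tau\,\delta V^TF+\tau\bar V\delta F\big)\,dt .
$$

The symmetric matrix $\Sigma^{1/2}\delta\Gamma\,\Sigma^{1/2}$ is similar to $\Sigma\,\delta\Gamma$, so its norm is at most $\|\Sigma\,\delta\Gamma\|$. Also $\int_0^\infty\|\Sigma^{1/2}\bar V\|\lesssim\sum_ps_p^{1/2}\lesssim1$. Lemma 4 therefore gives $\Sigma^{1/2}\Psi\Sigma^{1/2}=O(\eta)$, and hence

$$
E_\infty\Sigma^{1/2}=H\Sigma^{1/2}+\Sigma^{1/2}\big((I+2\tau\mu)f+O(\eta)\big).
$$

Next, let $J=\Sigma^{1/2}F_\infty\Sigma^{1/2}=\mu+O(\eta)$. Insert (4) into $E_\infty=N_\infty F_\infty$ to obtain

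$$
E_\infty\Sigma^{1/2}=F_\infty\Sigma^{1/2}+\tau(F_\infty-\theta H)\Sigma^{1/2}J+\Sigma^{1/2}\big(\tau\mu f+O(\eta)\big).
$$

Equating the two expressions gives

$$
F_\infty\Sigma^{1/2}(I+\tau J)=H\Sigma^{1/2}(I+\theta\tau J)+\Sigma^{1/2}\big((I+\tau\mu)f+O(\eta)\big).
$$

Multiply on the right by $(I+\tau J)^{-1}\Sigma^{1/2}$. With $g=(I+\theta\tau\mu)(I+\tau\mu)^{-1}$, the result is

$$
M_\infty=\Sigma^{1/2}\big(f+O(\eta)\big)\Sigma^{1/2}+H\Sigma^{1/2}\big(g+O(\eta)\big)\Sigma^{1/2}.
$$

This is (3), because $\Sigma=\mu f^{-1}$, $cI\preceq f\preceq I$ and $\Sigma g^2f^{-1}=w$.

Finally, $F_\infty=f+O(\eta)$ has positive definite symmetric part. So does $J$, and $J$ is similar to $M_\infty$. ∎

We use the following standard bounds (Davidson and Szarek, 2001). For a $j\times r$ standard Gaussian matrix with $j\ge r$, all singular values lie within $\sqrt r+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$. The least one has mean at least $\sqrt j-\sqrt r$.

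*Proof of Theorem 1.* Put $\alpha=r/n$. On $[0,b]$ we have $\mu(\sigma)\asymp w(\sigma)\asymp\sigma$. By (ii), the average of the $\sigma_i$ stays bounded away from zero. Hence $\Delta\asymp\alpha$.

Write $Z(0)=G(G^TG)^{-1/2}$, with $G$ an $n\times r$ standard Gaussian matrix. Then $H=(G^TG)^{-1/2}G_1$, where $G_1=G^TU$ is an $r\times r$ standard Gaussian matrix. With high probability,

$$
\|G_1\|\le3\sqrt r,\qquad H=G_1/\sqrt n+O(\alpha),\qquad h\lesssim\sqrt\alpha .
$$

By (iii), Lemma 2 or Lemma 5 applies, with $\eta\to0$.

Let $P=G_1w^{1/2}/(2\sqrt n)$, and let $\mathcal Q(x)=x^T\mu x+\Delta\|x\|^2$. Since $\sqrt\alpha\,\|x\|\,\|\mu^{1/2}x\|\lesssim\mathcal Q(x)$, equation (3) gives, uniformly in $x$,

$$
\tfrac12x^TA_\infty x=x^T\mu x+2x^TP\mu^{1/2}x+o(1)\,\mathcal Q(x). \tag{7}
$$

Let $\Pi$ project onto the coordinates with $\sigma_i\le\sqrt\alpha$, and let $\Pi^\perp=I-\Pi$. By (ii), $\Pi$ has rank $o(r)$. We have

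$$
\|P\|\lesssim\alpha^{1/2},\qquad \|P\Pi\|\lesssim\alpha^{3/4},\qquad \|\Pi^\perp x\|\lesssim\alpha^{-1/4}\|\mu^{1/2}x\| . \tag{8}
$$

Put $P_1=\Pi P\Pi^\perp$. Since $P-P_1=\Pi^\perp P+\Pi P\Pi$, these bounds let us replace $P$ by $P_1$ in (7).

For a fixed unit vector $x$ in the range of $\Pi$, the variable $4n\|P_1^Tx\|^2$ is a weighted sum of at most $r$ independent $\chi_1^2$ variables. The weights are bounded and sum to $4n\Delta-o(r)$. By Bernstein's inequality, a deviation of $\epsilon r$ has probability at most $2e^{-c_\epsilon r}$. The unit sphere of the range of $\Pi$ has a $1/4$-net of size $e^{o(r)}$. Hence $P_1P_1^T=\Delta\Pi+o(\Delta)$ with high probability. By the last bound in (8),

$$
\|P_1^Tx\|^2=\Delta\|x\|^2+o(1)\,\mathcal Q(x).
$$

Now change variables to $y=x+\mu^{-1/2}P_1^Tx$. This linear map is $I+O(\alpha^{1/4})$, and

$$
y^T\mu y=x^T\mu x+2x^TP_1\mu^{1/2}x+\|P_1^Tx\|^2 .
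$$

Also $\mathcal Q(x)\lesssim\mathcal Q(y)$, because $\|\mu^{1/2}x\|\le\|\mu^{1/2}y\|+O(\sqrt\alpha)\|x\|$. So (7) becomes

$$
\tfrac12x^TA_\infty x=y^T(\mu-\Delta I)y+o(1)\,y^T(\mu+\Delta I)y .
$$

As $\|y\|=(1+o(1))\|x\|$ uniformly, the Courant–Fischer theorem gives the eigenvalue estimate.

Lemmas 2 and 5 place the spectrum of $M_\infty$ in the open right half-plane. So there is a matrix $Q\succ0$ with $M_\infty Q+QM_\infty^T=2I$. From $R'=-RM-ZM'$ and $Z^TR=\tau M'$, we get for large $t$

$$
\frac d{dt}\operatorname{Tr}(RQR^T)\le-\operatorname{Tr}\big(R(MQ+QM^T)R^T\big)\le-\|R\|_F^2 .
$$

Thus $R$ decays exponentially. ∎

## Appendix B: Proof of Theorem 2

For $j\ge r$, let $s(j)$ be the least singular value of the first $j$ rows of an infinite standard Gaussian matrix with $r$ columns. It is nondecreasing in $j$. Edelman (1988) proved that, for $x\ge0$,

$$
\Pr\big[\sqrt r\,s(r)>x\big]\to e^{-x-x^2/2}. \tag{9}
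$$

The next lemma is a weak form of the edge limit of Li, Valkó and Xu (2026). We include a short proof for completeness.

**Lemma 6.** *If $d\to\infty$ and $d=o(r)$, then $2\sqrt r\,s(r+d)/d\to1$ in probability.*

*Proof.* The singular values $s_1>\dots>s_r$ of an $(r+d)\times r$ Gaussian matrix have density proportional to

$$
\prod_is_i^de^{-s_i^2/2}\prod_{i<j}(s_i-s_j)(s_i+s_j).
$$

Its negative logarithm has Hessian at least $\operatorname{diag}(d/s_i^2)$. The variance inequality of Brascamp and Lieb (1976) therefore gives

$$
\operatorname{Var}\varphi\le d^{-1}\,\mathbb E\sum_i(s_i\partial_i\varphi)^2 .
$$

Taking $\varphi=s_r$ shows that $s_r/\mathbb Es_r\to1$ in probability. Since $\mathbb Es_r\ge\sqrt{r+d}-\sqrt r\sim d/(2\sqrt r)$, the lower bound follows.

For the upper bound, let $S_j=\sum_i(s_i^2+t)^{-j}$, where $t>0$. Taking $\varphi=S_1$ gives $\operatorname{Var}S_1\le4\,\mathbb ES_1^2/d$. Integrate by parts in the variables $\ell_i=s_i^2$ against the vector field with components $\ell_i/(\ell_i+t)$. This gives

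$$
\mathbb E\big[tS_1^2+tS_2+(d-1+t)S_1\big]=r .
$$

Fix $z>0$ and take $t=zd^2/r=o(d)$. With $x_i=rs_i^2/d^2$, put

$$
q(z)=\frac drS_1=\frac1d\sum_i\frac1{x_i+z}.
$$

Since $tS_2\le S_1$, the identity and the variance bound show that $q(z)$ converges in probability to the positive root of $zq^2+q=1$.

Suppose the upper bound fails. By the concentration of $s_r$, there are a subsequence and $x_*>1/4$ such that $x_r\ge x_*$ with high probability. Along a further subsequence, choose outcomes with $x_r\ge x_*$ on which $q(z)$ converges to that root for every rational $z>0$.

On compact subsets of $\{\operatorname{Re}z>-x_*\}$, these functions are analytic and bounded by a constant times $q(1)$. By Vitali's theorem they have an analytic limit $q_*$ there, and $(2zq_*+1)^2=1+4z$. But $1+4z$ has a simple zero at $-1/4$, so it is not the square of an analytic function. This is a contradiction. ∎

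*Proof of Theorem 2.* The $\sigma_i$ are distributed as the singular values of a $k\times r$ standard Gaussian matrix divided by $\sqrt k$. With high probability, $\sigma_1\le3$ and

$$
\sigma_r=\frac{s(k)}{\sqrt k}\ge\min\Big(\frac13,\frac{s(k)}{2\sqrt r}\Big)\ge r^{-2}. \tag{10}
$$

For the first inequality, treat $k\ge4r$ and $k<4r$ separately. The second follows from (9).

Along any subsequence on which $r/k$ converges, the Marchenko–Pastur law gives a limiting distribution of the $\sigma_i$ with no atom at zero. So every subsequence has a further one along which the hypotheses of Theorem 1 hold almost surely. We may therefore apply that theorem conditionally on $C$.

With high probability $\Delta=O(r/n)$. If $k/r\to1$, the limiting density of the $\sigma_i$ is $\pi^{-1}\sqrt{4-\sigma^2}$ on $[0,2]$, and so $n\Delta/r\to\beta$ in probability.

(a) By (9) and (10), $n\sigma_r/r\to\infty$ in probability, so the run is fully aligned with high probability.

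(b) For every $\epsilon>0$, Theorem 1 places $p$, up to $o(1)$, between the two numbers

$$
\Pr\big[\sqrt r\,s(r)>(1\pm\epsilon)\beta r^2/n\big].
$$

Apply (9) and let $\epsilon\to0$.

(c) Suppose $0<\kappa<\infty$. Then $d=k-r$ tends to infinity and is $o(r)$, so Lemma 6 gives $n\sigma_r/r\to\kappa/2$ in probability. For $\kappa=0$ or $\kappa=\infty$, the same limit follows by comparing $s(k)$ with $s(r+\lceil\kappa_0 r^2/n\rceil)$ for arbitrary fixed $\kappa_0>0$, using (10) when $\kappa=\infty$. Theorem 1 with $i=r$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

*Part (a).* Condition on $C$. Almost surely $B\ne0$, and there is a unit vector $x$ with $Bx=0$. The vector $z=Z(0)x$ is uniform on the sphere, so $a=B^Tz\ne0$ almost surely.

We claim that $Mx=0$ at all times. For $\tau=0$ this follows from $M=Z^TB$. For $\tau>0$, we have $M(0)x=0$ and $\tau(Mx)'=-NMx$. It follows that $(Zx)'=Bx-ZMx=0$, so $Zx=z$ throughout. These identities pass to the closure of the trajectory, as does the conservation law $N=I+\tau(A-A(0))$.

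Suppose $A\succeq0$ at a stationary point in this closure. Since $x^TAx=0$, we get $Ax=0$, and hence $M^Tx=0$. Also $A(0)x=\theta a$, so $Nx=x-\tau\theta a$. Stationarity gives $B=ZM$, and therefore

$$
a^T=z^TB=x^TNM=-\tau\theta\,a^TM .
$$

Multiplying by $a$ gives $\|a\|^2=-\frac12\tau\theta\,a^TAa\le0$, a contradiction.

*Part (b).* For nonnegative random variables, write $X_1\gtrsim_PX_2$ if $X_2/X_1$ is bounded in probability. Let $g_j$ be independent standard Gaussians, and let $a_j\ge0$ sum to one. Markov's inequality gives

$$
\Pr\Big[\sum_ja_jg_j^2\le\epsilon\Big]\le e\prod_j(1+2a_j/\epsilon)^{-1/2}\le e\sqrt\epsilon . \tag{11}
$$

We first show that the singular values of $B$ are widely spread. They are the singular values of $\Lambda G$, where $\Lambda$ is the diagonal matrix of nonzero singular values of $Y$ and $G$ is $r\times r$ standard Gaussian.

Since $(GG^T)^{1/2}\succeq GG^T/\|G\|$, with high probability every diagonal entry of $(GG^T)^{1/2}$ is at least $\sqrt r/6$. The polar decomposition of $G$ then gives

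$$
\sum_j\sigma_j\ge\operatorname{Tr}\big(\Lambda(GG^T)^{1/2}\big)\ge\tfrac16\sqrt r\,\operatorname{Tr}\Lambda .
$$

Let $u$ be the left singular vector of $G$ for its least singular value $s(r)$. Up to sign, it is uniform on the sphere. By (9), (11) and Cauchy–Schwarz,

$$
\frac1{\sigma_r}\ge\frac{\|\Lambda^{-1}u\|}{s(r)}\gtrsim_P\big(\operatorname{Tr}\Lambda^{-2}\big)^{1/2}\ge\frac{\operatorname{Tr}\Lambda^{-1}}{\sqrt r}.
$$

Now $\operatorname{Tr}\Lambda\cdot\operatorname{Tr}\Lambda^{-1}\ge r^2$, and $\sum_{j<r}\sigma_j\ge\frac12\sum_j\sigma_j$. Hence $\nu=n^{-1}\sum_{j<r}\sigma_j$ satisfies

$$
\nu/\sigma_r\gtrsim_Pr^2/n\to\infty. \tag{12}
$$

Next, condition on $C$ and use the coordinates of Appendix A. By Lemma 2, for all $t$ and $x$,

$$
\tfrac12x^TA(t)x\le x^T(H\Sigma+2\Sigma)x .
$$

Let $\xi$ be the last row of $H$, viewed as a column, with its last entry set to zero. Put $q_1=\xi^T\Sigma\xi$ and $q_2=\xi^TH\Sigma\xi$. The vector $\xi$ depends only on the last column $z_r$ of $Z(0)$, which is uniform on the sphere. So $\mathbb Eq_1=\nu$, and (11) gives $q_1\gtrsim_P\nu$.

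Given $z_r$, the vector $Z(0)\xi$ is uniform on the sphere of radius $\|\xi\|\le1$ in $z_r^\perp$. Since $q_2=\langle Z(0)\xi,U\Sigma\xi\rangle$,

$$
\mathbb Eq_2^2\le\frac{\mathbb E\|\Sigma\xi\|^2}{n-1}=\frac{\sum_{j<r}\sigma_j^2}{n(n-1)}\le2\nu^2 .
$$

Take $x=e_r-\zeta\xi$, where $e_r$ is the last coordinate vector and $\zeta=q_1/(4q_1+2|q_2|)\le1$. Expanding gives

$$
x^T(H\Sigma+2\Sigma)x\le4\sigma_r-\zeta q_1+\zeta^2(2q_1+|q_2|)=4\sigma_r-\frac{q_1^2}{8q_1+4|q_2|}.
$$

The subtracted term is $\gtrsim_P\nu$. By (12), the right side is negative with high probability. Neither it nor $x$ depends on $t$, so $\sup_t\lambda_r(A(t))<0$. ∎
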